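\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of pointwise adaptivity in regression with a weakly
dependent design of unknown density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the estimation of a regression function $r=m/g$ at a
point, when the design is geometrically strongly mixing and its density $g$ is
unknown. Bertin, Ferm\'in and Padrino proved that a quotient of two kernel
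estimators, each with its own Goldenshluger--Lepski bandwidth, adapts to the
H\"older regularities of $m$ and $g$. We give a short, self-contained proof of
their theorem, with the same estimator, hypotheses and rate. Mixing is used
once, in an approximate Jensen inequality for products. This gives a single
second-moment bound that controls the numerator, the denominator and the random
penalty. No Bernstein inequality, coupling or truncation is needed.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Pointwise adaptation, Bandwidth
selection, Nadaraya--Watson estimator, Strong mixing}

\tableofcontents

\section{Introduction}

The problem studied here is to estimate $r(x)$, for a fixed $x\in\R$, from
observations $Y_i=r(X_i)+\varepsilon_i$, $1\le i\le n$, whose design points are
weakly dependent and have an unknown density $g$. Writing $m=rg$, one can
estimate $m$ and $g$ by kernel methods and divide. Since their regularities are
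unknown, the two bandwidths have to be chosen from the data. The method of
Goldenshluger and Lepski (GL) \cite{GL} is a general way to make such choices.

For independent data and integrated risk, the quotient with two bandwidths was
studied by Comte and Marie \cite{CM}. For dependent data and pointwise risk,
Bertin and Klutchnikoff \cite{BK} analysed a GL density estimator, and Bertin,
Ferm\'in and Padrino \cite{BFP1} treated regression with known $g$. In
\cite[Theorem~5]{BFP2}, the latter authors dealt with unknown $g$. They showed
that if $m$ and $g$ have regularities $\beta_1$ and $\beta_2$, the quotient of
two GL estimators has root mean squared error of order at most
\[
\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)},\qquad \beta=\beta_1\wedge\beta_2 .
\]

Their proof, the only one known to us, has three parts. For the numerator, they
bound the variance, truncate the responses, and follow \cite{BFP1} in checking
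the hypotheses of the Bernstein inequality of Doukhan and Neumann \cite{DN} and
integrating the resulting tails. That inequality in turn rests on cumulant
estimates. For the denominator, they quote the adaptivity theorem of \cite{BK},
which also relies on \cite{DN}. For the quotient, they use a Bernstein
inequality again to show that the selected denominator is small with probability
$O(n^{-12})$.

Our contribution is a proof that needs none of these results. It rests on two
observations.

The first concerns dependence. Cut a kernel sum into blocks, and write its
exponential as a product of factors $Z_j$ of mean at most one. The mixing
inequality does not usefully bound the expectation of this product, because its
error term contains the supremum of the product. But the GL method only needs the
second moment of the positive part of the \emph{logarithm} of the product. The
function $\{\log y\}_+^2$ has a concave majorant that grows slowly, and the
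tangent inequality for this majorant removes the factors one at a time, at a
negligible cost (Lemma~\ref{lem:jensen}). The resulting bound,
Proposition~\ref{prop:fluct}, has the explicit constant required by the
penalties of \cite{BFP2}.

The second concerns division. We keep the oracle inequalities in pathwise form,
with a random remainder of order $\sqrt{\log n/n}$. The denominator can only be
small when this remainder dominates the error. By construction it is never less
than $1/\log n$, and the remainder is small enough to absorb a factor $\log n$.
No separate study of small denominators is therefore required.

Several ingredients are borrowed. Lemma~\ref{lem:GL} is the usual comparison
argument of \cite{GL}. Collecting the excesses over the penalties in one
remainder, and comparing the empirical variance with its mean, follow
\cite{BK,BFP1}. Identity \eqref{eq:ratio} is the one used in \cite{BFP2}.
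Alternating blocks go back to S.~N.~Bernstein and are usually combined with a
coupling, as in \cite{Rio,W}; see \cite{MPR} for another approach to exponential
bounds under strong mixing. Telescoping a test function and bounding the
increments by covariances is the principle of the Lindeberg method for mixing
sequences \cite{RioL}. For independent factors Lemma~\ref{lem:jensen} reduces to
Jensen's inequality. We do not know an earlier statement of its mixing version.

Section~\ref{sec:model} gives the model and Section~\ref{sec:proc} the
estimator. Section~\ref{sec:res} states the results, ending with the main one,
Theorem~\ref{thm:main}. The proofs occupy Appendices~\ref{app:tech},
\ref{app:prop} and~\ref{app:main}. Appendix~\ref{app:gamma}, which they do not
use, comments on one tuning constant.

\section{Model}\label{sec:model}

The setting is that of \cite{BFP2}. For $n\ge2$, the data are
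\[
Y_i=r(X_i)+\varepsilon_i,\qquad i=1,\dots,n .
\]
Every variable of the process $\X=(X_i)$ has density $g$; stationarity is not
assumed. The errors are i.i.d.\ $N(0,\sigma^2)$ and independent of $\X$. Put
$m=rg$, fix $x\in\R$, and let
$B(x)=[x-2(\log n)^{-2},\,x+2(\log n)^{-2}]$. The hypotheses are as follows.
\begin{itemize}
\item[$(H_1)$] $0<g_{\inf}\le g\le g_{\sup}$ on $B(x)$.
\item[$(H_2)$] For $i\ne j$, the pair $(X_i,X_j)$ has a density that is at most
$Q$ on $B(x)^2$.
\item[$(H_3)$] There is $a\in(0,1)$ such that
\[
\big|\Cov\big(F((X_i)_{i\in I}),\,G((X_j)_{j\in J})\big)\big|
\le4\|F\|_\infty\|G\|_\infty\,a^k
\]
for all $k\in\mathbb N$, all bounded Borel functions $F,G$, and all finite sets
$I,J$ with $\min J-\max I\ge k$.
\item[$(H_4)$] $|r|\le r_{\sup}$ on $B(x)$, where $r_{\sup}>0$.
\end{itemize}

\section{Statistical Procedure}\label{sec:proc}

We recall the estimator of \cite{BFP2}. Its kernel satisfies $\int K=1$ and
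\begin{itemize}
\item[$(H_5)$] $K$ is bounded and vanishes outside $[-1,1]$.
\end{itemize}
Let $K_h=h^{-1}K(\cdot/h)$ and $\{y\}_+=\max(y,0)$. All estimators are evaluated
at $x$, which we omit from their notation:
\begin{gather*}
\hat m_h=\frac1n\sum_{i=1}^nK_h(x-X_i)Y_i,\qquad
\hat g_h=\frac1n\sum_{i=1}^nK_h(x-X_i),\\
\hat m_{h,h'}=\frac1n\sum_{i=1}^n(K_h*K_{h'})(x-X_i)Y_i .
\end{gather*}

\paragraph{Bandwidth of the numerator.}
Let $h_{\min}=(\log n)^8/n$, $h_{\max}=(\log n)^{-2}$ and
$\cH=\{e^{-k}:k\in\mathbb N\}\cap[h_{\min},h_{\max}]$. With
$A_1=(r_{\sup}^2+\sigma^2)g_{\sup}\|K\|_2^2$ and $\delta_n=(\log n)^{-1/5}$, set
\begin{align*}
V(h)&=\sqrt{2\gamma A_1}\,(1+\|K\|_1)(1+\delta_n)\sqrt{\frac{\log n}{nh}},\\
A(h)&=\max_{h'\in\cH}\big\{|\hat m_{h,h'}-\hat m_{h'}|-V(h')\big\}_+ .
\end{align*}
The bandwidth $\hat h$ minimizes $A+V$ over $\cH$.

\paragraph{Bandwidth of the denominator.}
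Let
\[
\cH^*=\{2^{-k}:k\in\mathbb N\}\cap
\big[n^{-1}e^{\sqrt{\log n}-1},\,e^{-\sqrt{\log n}}\big].
\]
With $\hat J_n(h)=n^{-2}\sum_iK_h^2(x-X_i)$ and $\delta_n^*=(\log n)^{-1/2}$, set
\begin{align*}
V^*(h)&=\sqrt{2\gamma^*|\log h|\Big(\hat J_n(h)+\frac{\delta_n^*}{nh}\Big)},\\
A^*(h)&=\max_{h'\in\cH^*}
\big\{|\hat g_{h\vee h'}-\hat g_{h'}|-V^*(h')-V^*(h\vee h')\big\}_+ .
\end{align*}
The bandwidth $\hat h^*$ minimizes $A^*+V^*$ over $\cH^*$. The estimator of
$r(x)$ is
\[
\hat r_{\hat h/\hat h^*}=\frac{\hat m_{\hat h}}{\bar g},\qquad
\bar g=\max\Big\{\hat g_{\hat h^*},\frac1{\log n}\Big\}.
\]

\begin{remark}
Throughout, $\gamma\ge2$ and $\gamma^*\ge2$ are fixed. In \cite{BFP2},
$\gamma>2$, and no range is written for $\gamma^*$. There, the rule for
$\hat h^*$ and its guarantee are taken from \cite{BK}, where $\gamma^*$ is the
exponent of the risk. For the quadratic risk this means $\gamma^*\ge2$. Some
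lower bound on $\gamma^*$ is necessary, as Appendix~\ref{app:gamma} shows.
\end{remark}

\section{Results}\label{sec:res}

Hypotheses $(H_1)$--$(H_5)$ are in force from now on. The letter $C$ denotes a
constant that may change from line to line, and ``$n$ large'' means $n\ge n_0$.
Both $C$ and $n_0$ depend only on
$K,g_{\inf},g_{\sup},Q,a,r_{\sup},\sigma,\gamma,\gamma^*$, and on the H\"older
parameters in statements that involve them.

\subsection{Bias and fluctuations of the kernel estimators}

\begin{definition}
Let $\beta,L>0$, and let $l$ be the largest integer strictly less than $\beta$.
The class $\Sigma(\beta,L)$ consists of the $l$ times differentiable functions
$f$ on $\R$ with $|f^{(l)}(u)-f^{(l)}(u')|\le L|u-u'|^{\beta-l}$ for all $u,u'$.
The kernel has \emph{order} $m_0$ if $\int u^jK(u)\,du=0$ for $1\le j\le m_0$.
\end{definition}

The bias bound is classical.

\begin{proposition}\label{prop:bias}
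If $K$ has order $m_0\ge\beta$ and $f\in\Sigma(\beta,L)$, then
$\|K_h*f-f\|_\infty\le L\|K\|_1h^\beta$ for all $h>0$.
\end{proposition}

The next definition covers every random sum in the procedure.

\begin{definition}
Let $\kappa=(1+2\|K\|_\infty)^2$ and $h\in[h_{\min},h_{\max}]$. A \emph{weight of
scale $h$} is a Borel function $w$ that vanishes outside $B(x)$ and satisfies
$\|w\|_1\le\kappa$ and $\|w\|_\infty\le\kappa/h$. We write
$s_h=\sqrt{|\log h|/(nh)}$.
\end{definition}

\begin{proposition}\label{prop:fluct}
Let $n$ be large, let $w$ be a weight of scale $h$, and put
\[
\xi=\frac1n\sum_{i=1}^nw(X_i)Y_i-\E[w(X_1)Y_1],\qquad
v=h\,\E[w(X_1)^2Y_1^2].
\]
Then $v\le C$, and the \emph{excess}
\[
\Delta=\Big\{|\xi|-2s_h\sqrt{v+\delta_n^*/2}\Big\}_+
\]
satisfies $\E\Delta^2\le C/n$. The same holds if every response $Y_i$ is
replaced by $1$.
\end{proposition}

\subsection{Oracle inequalities and adaptivity of the numerator and denominator}

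The bias terms are
\[
b(h)=\sup_{|u-x|\le h_{\max}}|K_h*m(u)-m(u)|,\qquad
b^*(h)=\sup_{0<h'\le h}|K_{h'}*g(x)-g(x)| .
\]

\begin{theorem}[Pathwise oracle inequalities]\label{thm:oracle}
Let $n$ be large, $h\in\cH$ and $h^*\in\cH^*$. There is a random variable
$T\ge0$ with $\E T^2\le C(\log n)/n$ such that
\begin{align}
|\hat m_{\hat h}-m(x)|&\le(1+2\|K\|_1)\,b(h)+3V(h)+3T,\label{eq:om}\\
|\hat g_{\hat h^*}-g(x)|&\le5\,b^*(h^*)+C(s_{h^*}+T).\label{eq:og}
\end{align}
\end{theorem}

Write $\psi_n(\beta)=(\log n/n)^{\beta/(2\beta+1)}$.

\begin{corollary}\label{cor:adapt}
Let $K$ have order $m_0$, and let $m\in\Sigma(\beta_1,L_1)$ and
$g\in\Sigma(\beta_2,L_2)$ with $0<\beta_1,\beta_2\le m_0$. For $n$ large, there
is $T\ge0$ with $\E T^2\le C(\log n)/n$ such that
\[
|\hat m_{\hat h}-m(x)|\le C\big(\psi_n(\beta_1)+T\big),\qquad
|\hat g_{\hat h^*}-g(x)|\le C\big(\psi_n(\beta_2)+T\big).
\]
\end{corollary}

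\begin{proof}
For $n$ large, $\cH$ contains an $h$ within a factor $e$ of
$(\log n/n)^{1/(2\beta_1+1)}$, and $\cH^*$ contains an $h^*$ within a factor $2$
of $(\log n/n)^{1/(2\beta_2+1)}$. By Proposition~\ref{prop:bias},
$b(h)+V(h)\le C\psi_n(\beta_1)$ and $b^*(h^*)+s_{h^*}\le C\psi_n(\beta_2)$. Now
apply Theorem~\ref{thm:oracle}.
\end{proof}

\subsection{Adaptivity of the regression estimator}

Since $m(x)=r(x)g(x)$,
\begin{equation}\label{eq:ratio}
\hat r_{\hat h/\hat h^*}-r(x)
=\frac{(\hat m_{\hat h}-m(x))-r(x)\,(\bar g-g(x))}{\bar g}.
\end{equation}
Inserting Corollary~\ref{cor:adapt} in this identity gives the main result (see
Appendix~\ref{app:main}).

\begin{theorem}[{Adaptivity; \cite[Theorem~5]{BFP2}}]\label{thm:main}
Assume $(H_1)$--$(H_5)$, and let $K$ have order $m_0$. Let
$0<\beta_1,\beta_2\le m_0$ and $L_1,L_2>0$. If $m\in\Sigma(\beta_1,L_1)$ and
$g\in\Sigma(\beta_2,L_2)$, then
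\[
\Big(\E\big[(\hat r_{\hat h/\hat h^*}-r(x))^2\big]\Big)^{1/2}
\le\mathfrak B\Big(\frac n{\log n}\Big)^{
-\frac{\beta_1\wedge\beta_2}{2(\beta_1\wedge\beta_2)+1}}
\]
for every $n\ge2$ for which the estimator is defined, that is, for which $\cH$
and $\cH^*$ are nonempty. The constant $\mathfrak B$ depends only on
$\beta_1,L_1,\beta_2,L_2,r_{\sup},Q,g_{\inf},g_{\sup},\sigma,a$ and on the
parameters $K,\gamma,\gamma^*$ of the procedure.
\end{theorem}

\begin{remark}
Taking second moments in \eqref{eq:om} gives the oracle inequality
\cite[Theorem~2]{BFP2}, with other constants in the stochastic terms.
Corollary~\ref{cor:adapt} likewise gives the adaptive rates of the numerator and
of the denominator. The latter is obtained here for bounded kernels, whereas
\cite{BK}, which covers more types of dependence, assumes a Lipschitz kernel.
\end{remark}

\appendix

\section{Technical Results}\label{app:tech}

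\subsection{Statements}

The first lemma is the only place where $(H_3)$ is used.

\begin{lemma}[Jensen's inequality for mixing products]\label{lem:jensen}
Let $p\ge1$ be an integer, and let $I_1,\dots,I_k$ be finite sets of indices
with $\min I_{j+1}-\max I_j\ge p$. Let $Z_j>0$ be a Borel function of
$(X_i,\varepsilon_i)_{i\in I_j}$ with $\E Z_j\le1$ and $\E[Z_j\mid\X]\le2$.
Then, for $0<t\le1$,
\[
\E\big[\{\log(tZ_1\cdots Z_k)\}_+^2\big]\le t+48k^2a^p .
\]
\end{lemma}

The second is deterministic.

\begin{lemma}\label{lem:GL}
For $h\in\cH$ and $h^*\in\cH^*$,
\[
|\hat m_{\hat h}-\hat m_h|\le2\big(A(h)+V(h)\big),\qquad
|\hat g_{\hat h^*}-\hat g_{h^*}|\le2\big(A^*(h^*)+V^*(h^*)\big).
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:jensen}}

Define $\Phi(y)=4y/e^2$ for $0<y\le e^2$ and $\Phi(y)=(\log y)^2$ for
$y\ge e^2$. This function is $C^1$ and concave, and
\[
\{\log y\}_+^2\le\Phi(y)\le y,\qquad 0\le y\Phi'(y)\le2\log(e^2+y).
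\]
For the first pair of inequalities, use $u^2e^{-u}\le4/e^2$ for $u\ge0$.

Put $P_0=t$, $P_j=P_{j-1}Z_j$ and $F_j=P_{j-1}\Phi'(P_{j-1})$. By concavity,
\begin{equation}\label{eq:tangent}
\Phi(P_j)\le\Phi(P_{j-1})+F_j\,(Z_j-1).
\end{equation}
Given $\X$, the $Z_j$ are independent. Hence $\E[P_j\mid\X]\le2^j$, so all terms
in \eqref{eq:tangent} are integrable, and by concavity of the logarithm
\[
0\le\E[F_j\mid\X]\le2\log(e^2+2^{j-1})\le6k .
\]
The variable $\E[F_j\mid\X]$ depends only on the $X_i$ with
$i\in I_1\cup\dots\cup I_{j-1}$, and $\E[Z_j\mid\X]$ only on those with
$i\in I_j$. Using in turn $\E Z_j\le1$, conditional independence and $(H_3)$,
\[
\E[F_j(Z_j-1)]\le\Cov(F_j,Z_j)
=\Cov\big(\E[F_j\mid\X],\E[Z_j\mid\X]\big)\le4\cdot6k\cdot2\,a^p .
\]
Summing the expectations of \eqref{eq:tangent} over $j$ gives
$\E\Phi(P_k)\le\Phi(t)+48k^2a^p$, which implies the claim. \qed

\subsection{Proof of Lemma~\ref{lem:GL}}

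Let $h,h'\in\cH$. Since $\hat m_{h,h'}=\hat m_{h',h}$,
\[
|\hat m_{h'}-\hat m_h|\le|\hat m_{h,h'}-\hat m_{h'}|+|\hat m_{h',h}-\hat m_h|
\le(A+V)(h)+(A+V)(h').
\]
For $h'\le h$ in $\cH^*$, the definition of $A^*(h)$ gives
\[
|\hat g_{h'}-\hat g_h|\le A^*(h)+V^*(h')+V^*(h)
\le(A^*+V^*)(h)+(A^*+V^*)(h').
\]
The two outer terms are symmetric in $h,h'$, so their order does not matter. In
each case, take for $h'$ the minimizer of the criterion. \qed

\section{Properties of the kernel estimators: bias, fluctuations and oracle
inequalities}\label{app:prop}

\subsection{Proof of Proposition~\ref{prop:bias}: bias}

For $|z|\le1$, the value $f(u-hz)$ differs by at most $Lh^\beta$ from the Taylor
polynomial $\sum_{j\le l}f^{(j)}(u)(-hz)^j/j!$. The integral of this polynomial
against $K(z)\,dz$ is $f(u)$. \qed

\subsection{Proof of Proposition~\ref{prop:fluct}: fluctuations}

The argument allows $r\equiv1$ and $\sigma=0$, so it also covers responses equal
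to $1$. Put $f=hw$. Then $|f|\le\kappa$, $\|f\|_1\le\kappa h$, and
$v=h^{-1}\int f^2(r^2+\sigma^2)g\le C$. Set
\[
\bar v=v+\frac{\delta_n^*}2,\qquad
\lambda=\frac{2s_h}{\sqrt{\bar v}},\qquad
\Lambda=\lambda\,\E[f(X_1)Y_1]+\frac{\lambda^2h\bar v}2,\qquad
p=\Big\lceil\frac{3\log n}{|\log a|}\Big\rceil .
\]
Since $h\in[h_{\min},h_{\max}]$, we have
\begin{equation}\label{eq:small}
s_h\le(\log n)^{-7/2},\qquad \lambda\le C(\log n)^{-3},\qquad
ph\le C(\log n)^{-1}.
\end{equation}
In particular $\lambda p\to0$ and $\lambda+ph=o(\delta_n^*)$, uniformly in $h$
and $w$. Also $|\Lambda|\le C\lambda$.

\paragraph{One block.}
For a set $I$ of at most $p$ indices, let
\[
Z_I=\exp\sum_{i\in I}\big(\lambda f(X_i)Y_i-\Lambda\big).
\]
We check that $\E[Z_I\mid\X]\le2$ and $\E Z_I\le1$. Integrating out the Gaussian
errors gives
\[
\E[Z_I\mid\X]=e^{-|I|\Lambda}\prod_{i\in I}\big(1+\varphi(X_i)\big),\qquad
\varphi=\exp\Big(\lambda fr+\frac{\lambda^2\sigma^2f^2}2\Big)-1 .
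\]
By $(H_4)$ and Taylor's formula for the exponential,
\begin{equation}\label{eq:phi}
|\varphi|\le C\lambda|f|,\qquad
\varphi\le\lambda fr+\frac{\lambda^2}2f^2(r^2+\sigma^2)+C\lambda^3|f| .
\end{equation}
Thus $\E[Z_I\mid\X]$ and $\prod_{i\in I}(1+|\varphi(X_i)|)$ are both at most
$e^{C\lambda p}\le2$. Expand the product, and group the terms of degree at least
two according to their first two indices. This yields
\[
\prod_{i\in I}\big(1+\varphi(X_i)\big)
\le1+\sum_{i\in I}\varphi(X_i)
+2\sum_{i,j\in I,\ i<j}|\varphi(X_i)\varphi(X_j)| .
\]
By $(H_2)$, each term of the last sum has mean at most
$Q\|\varphi\|_1^2\le C\lambda^2h^2$. With \eqref{eq:phi} and then
\eqref{eq:small}, we obtain
\begin{align*}
\E\prod_{i\in I}\big(1+\varphi(X_i)\big)
&\le1+|I|\Big(\lambda\,\E[f(X_1)Y_1]
+\frac{\lambda^2h}2\,(v+C\lambda+Cph)\Big)\\
&\le1+|I|\Lambda\le e^{|I|\Lambda}.
\end{align*}
Hence $\E Z_I\le1$.

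\paragraph{All blocks.}
Cut $\{1,\dots,n\}$ into consecutive blocks of length $p$, the last one possibly
shorter. Let $\Pi_1$ and $\Pi_2$ be the products of the $Z_I$ over the
odd-numbered and the even-numbered blocks. Since $a^p\le n^{-3}$ and $h\ge1/n$,
Lemma~\ref{lem:jensen} with $t=h$ gives
\[
\E\big[\{\log(h\Pi_j)\}_+^2\big]\le h+48/n\le49h,\qquad j=1,2 .
\]
Our choice of $\lambda$ makes $n\lambda^2h\bar v/2=2|\log h|$, so that
\[
\log(h\Pi_1)+\log(h\Pi_2)=\lambda nh\,\xi-4|\log h|
=\lambda nh\,\big(\xi-2s_h\sqrt{\bar v}\big).
\]
Therefore
\[
\E\big[\{\xi-2s_h\sqrt{\bar v}\}_+^2\big]
\le\frac{4\cdot49h}{(\lambda nh)^2}=\frac{49\,\bar v}{n|\log h|}\le\frac Cn .
\]
Applying this to both $w$ and $-w$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}: oracle inequalities}

For $n$ large, $\cH^*\subset[h_{\min},h_{\max}]$. By $(H_5)$ and Young's
convolution inequality, the following functions are weights of the indicated
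scales.
\[
\begin{array}{llll}
&\text{weight}&\text{scale}&\text{responses}\\[2pt]
\text{(i)}&K_h(x-\cdot)&h&Y_i\\
\text{(ii)}&(K_h*K_{h'}-K_{h'})(x-\cdot)\quad&h'\in\cH&Y_i\\
\text{(iii)}&K_{h'}(x-\cdot)&h'\in\cH^*\quad&1\\
\text{(iv)}&h'K_{h'}^2(x-\cdot)&h'\in\cH^*&1
\end{array}
\]
Let $T$ be the largest of their excesses. The list has at most $C\log n$
members, so Proposition~\ref{prop:fluct} gives $\E T^2\le C(\log n)/n$. The rest
of the proof is deterministic.

\paragraph{Numerator.}
Young's inequality gives
$\|K_h*K_{h'}-K_{h'}\|_2\le(1+\|K\|_1)\|K\|_2/\sqrt{h'}$. Thus
$v\le A_1(1+\|K\|_1)^2$ for the weights (ii), and this bound also holds for (i).
Since $\gamma\ge2$, $|\log h'|\le\log n$ and $\delta_n^*=o(\delta_n)$, it follows
that $2s_{h'}\sqrt{v+\delta_n^*/2}\le V(h')$, where $h'=h$ in case (i). Moreover,
\[
\E\hat m_h=K_h*m(x),\qquad
\E[\hat m_{h,h'}-\hat m_{h'}]=K_{h'}*(K_h*m-m)(x).
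\]
By the definition of $T$,
\[
|\hat m_h-m(x)|\le b(h)+V(h)+T,\qquad A(h)\le\|K\|_1\,b(h)+T .
\]
Lemma~\ref{lem:GL} now gives \eqref{eq:om}.

\paragraph{Denominator.}
Fix $h'\in\cH^*$, and write $s=s_{h'}$ and $\hat v=nh'\hat J_n(h')$, so that
\[
V^*(h')=\sqrt{2\gamma^*}\,s\,\sqrt{\hat v+\delta_n^*}.
\]
The variable $\hat v$ is the empirical mean of the weight (iv). Its expectation
is the number $v\le C$ attached to the weight (iii). Hence, by \eqref{eq:small},
\[
|\hat v-v|\le Cs+T\le\delta_n^*/2+T .
\]
This has two consequences. First,
\begin{equation}\label{eq:Vup}
V^*(h')\le Cs\sqrt{1+T}\le C(s_{h'}+T).
\end{equation}
Second, since $\sqrt{y+T}\le\sqrt y+T/(2\sqrt y)$ for $y>0$, and
$s\le\sqrt{\delta_n^*}$,
\[
2s\sqrt{v+\delta_n^*/2}\le2s\sqrt{\hat v+\delta_n^*+T}\le V^*(h')+T .
\]
The excess of the weight (iii) is at most $T$, so
\[
|\hat g_{h'}-g(x)|\le b^*(h^*)+V^*(h')+2T
\qquad\text{for all }h'\in\cH^*\text{ with }h'\le h^*.
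\]
Only such $h'$ contribute to $A^*(h^*)$, and therefore
$A^*(h^*)\le2b^*(h^*)+4T$. By Lemma~\ref{lem:GL},
\[
|\hat g_{\hat h^*}-g(x)|\le5b^*(h^*)+3V^*(h^*)+10T,
\]
and \eqref{eq:Vup} gives \eqref{eq:og}. \qed

\section{Adaptivity of the regression estimator: proof of
Theorem~\ref{thm:main}}\label{app:main}

Let $n$ be large, and put $\psi=\psi_n(\beta_1\wedge\beta_2)$. By
Corollary~\ref{cor:adapt}, there is a constant $C_0$ such that
\[
D:=|\hat m_{\hat h}-m(x)|+|\hat g_{\hat h^*}-g(x)|\le C_0(\psi+T).
\]
Since $1/\log n\le g_{\inf}\le g(x)$, we have
$|\bar g-g(x)|\le|\hat g_{\hat h^*}-g(x)|$. So \eqref{eq:ratio} gives
\[
|\hat r_{\hat h/\hat h^*}-r(x)|\le(1+r_{\sup})\,D/\bar g .
\]
If $T\le\psi$, then $D\le2C_0\psi\le g_{\inf}/2$, and hence
$\bar g\ge g_{\inf}/2$. If $T>\psi$, then $D\le2C_0T$, and we use
$\bar g\ge1/\log n$. In both cases,
\[
|\hat r_{\hat h/\hat h^*}-r(x)|\le C(\psi+T\log n).
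\]
It follows that
\[
\E\big[(\hat r_{\hat h/\hat h^*}-r(x))^2\big]
\le C\Big(\psi^2+\frac{(\log n)^3}n\Big)\le C\psi^2,
\]
because $2\beta/(2\beta+1)<1$ for every $\beta>0$.

For the finitely many remaining values of $n$, the bound
\[
|\hat r_{\hat h/\hat h^*}|\le
\frac{\|K\|_\infty\log n}{nh_{\min}}\sum_{i=1}^n(r_{\sup}+|\varepsilon_i|)
\]
shows that the risk is at most $C$. It suffices to enlarge $\mathfrak B$. \qed

\section{On the constant in the density penalty}\label{app:gamma}

We show that the conclusion of Theorem~\ref{thm:main} can fail for small
$\gamma^*>0$. Take an i.i.d.\ design whose density is Lipschitz and equal to
$1/2$ near $x$. Let $r\equiv1$, $K=\frac12\mathbf 1_{[-1,1]}$ and
$\beta_1=\beta_2=1$. Put $h=\min\cH^*$ and $\eta=\sqrt{\gamma^*}\,s_h$, so that
$\eta\to0$ and $\eta=n^{-o(1)}$.

For large $n$, the variable $2nh\,\hat g_h$ is binomial with parameters $n$ and
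$h$. Since $nh$ exceeds every power of $\log n$, the local de Moivre--Laplace
theorem shows that the event $\{4\eta\le\hat g_h-1/2\le5\eta\}$ has probability
$n^{-32\gamma^*+o(1)}$. On this event,
$V^*(h)=\eta\sqrt{\hat g_h+2\delta_n^*}\le\eta$. Also $A^*(h)=0$, because $h$ is
the smallest bandwidth. Lemma~\ref{lem:GL}, which holds for any $\gamma^*>0$,
then gives $2\eta\le\hat g_{\hat h^*}-1/2\le7\eta$. By \eqref{eq:ratio}, on the
same event,
\[
|\hat r_{\hat h/\hat h^*}-1|\ge2\eta-|\hat m_{\hat h}-m(x)| .
\]
The estimator $\hat m_{\hat h}$ does not involve $\gamma^*$, so its bound in
Corollary~\ref{cor:adapt} still applies. The root mean squared error of
$\hat r_{\hat h/\hat h^*}$ is thus at least $n^{-16\gamma^*-o(1)}-C\psi_n(1)$.
This is not $O(\psi_n(1))$ when $\gamma^*<1/48$.

\end{document}
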